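# PAC-Bayesian and minimax risk bounds for least squares with a convex penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression with fixed design and Gaussian noise. Exponentially weighted aggregation (EWA) with a heavy-tailed prior satisfies sparse oracle inequalities for every design, whereas the usual convex penalties need conditions on the design. We show that convexity is not the cause. To any prior with a second moment we associate a convex penalty, through the optimal transport of the marginal law of the data onto a Gaussian law. The penalized least-squares estimator satisfies the PAC-Bayesian inequality of EWA, already at half the usual temperature, and a sharp oracle inequality in deviation. We then prove that every convex class admits a convex penalty that is minimax optimal up to a universal constant. One penalty can adapt to any countable family of convex classes. A group-analysis sparse oracle inequality follows, with no assumption on the design or on the analysis operator.

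*Key words:* convex penalization, exponential weighting, oracle inequality, minimax risk, optimal transport, group-analysis sparsity

## 1. Introduction

### 1.1. Problem statement

We observe

$$Y=f+\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\qquad \Sigma\preceq\sigma^2\mathbf I_n, \tag{1.1}$$

where $f\in\mathbb R^n$ collects the values of the regression function at the design points, and $\sigma>0$ is known. Errors are measured in the Euclidean norm $\|\cdot\|$. The averaged squared error is obtained on dividing by $n$.

There are two standard ways to use structural information on $f$. The first picks a proper, lower semicontinuous (lsc) convex penalty $J$ and returns

$$\operatorname{prox}_J(Y)=\operatorname*{argmin}_{g\in\mathbb R^n}\ \tfrac12\|Y-g\|^2+J(g). \tag{1.2}$$

The second picks a prior $\pi$ on $\mathbb R^n$ and a temperature $\beta$. It returns the mean $\widehat f$ of the probability measure proportional to $\exp(-\|Y-g\|^2/\beta)\,\pi(dg)$. For $\beta\ge4\sigma^2$, this EWA estimator satisfies, for all $f$ and all probability measures $\rho$,

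$$\mathbb E\|\widehat f-f\|^2\le\int\|g-f\|^2\rho(dg)+\beta\,\mathrm{KL}(\rho,\pi). \tag{1.3}$$

With heavy-tailed priors, (1.3) gives sparse oracle inequalities for arbitrarily correlated designs. These priors are not log-concave, and the known convex penalties do not match them. We ask how much of this gap is due to convexity itself:

1. Can every bound (1.3) be attained by an estimator (1.2)?
2. If $f$ lies in a convex class, can the minimax risk always be attained, up to a constant, by an estimator (1.2)?

We answer both questions in the affirmative.

### 1.2. Overview of previous work

#### 1.2.1. Exponential weighting

Inequality (1.3) originates in [20] and was developed for sparsity priors in [14]. Luu, Fadili and Chesneau [21], whose paper is our starting point, allowed dependent noise and introduced heavy-tailed group-analysis priors. They also designed a Langevin sampler for the resulting non-log-concave measure. By the identity of [5] between predictive and quadratic risks, the value $\beta=2\sigma^2$ in (1.3) can be reached by averaging Bayes rules over noise levels. Nothing forces such an average to have the form (1.2).

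EWA is suboptimal in deviation, which $Q$-aggregation corrects [12]. The latter solves a convex program, but its penalty contains a concave variance term. The remainder proved in [12] diverges as the weight of this term tends to zero.

#### 1.2.2. Convex penalties

Fast rates for the Lasso [2], and for EWA with log-concave priors [13, 22], rely on restricted eigenvalue or compatibility conditions. There are designs on which coordinate-separable penalties only reach the slow rate [28]. Lower bounds for the preconditioned Lasso appear in [18], and gaps between convex and Bayes procedures in proportional asymptotics in [7]. These results do not rule out optimal rates for a general convex penalty that depends on the design.

#### 1.2.3. Convex classes

Chatterjee [8] showed that least squares over a convex set can miss the minimax rate, and asked for a general estimator that attains it. Neykov [24] gave one based on iterated packings, in the spirit of estimators built from tests [3]. These are not of the form (1.2). Kur, Putterman and Rakhlin [19] showed that the variance of constrained least squares is always of minimax order, so that any failure is due to bias.

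#### 1.2.4. Optimal transport

Transport has been used in denoising to give the *estimate* the law of the signal [15]. Here it gives the *residual* the law of the noise. We handle the Monge–Ampère equation as in the transport proofs of Gaussian inequalities [10, 25], and we rely on Caffarelli's contraction theorem [6].

### 1.3. Contributions

- We construct, from any prior with a second moment, a convex penalty whose estimator satisfies (1.3) for $\beta\ge2\sigma^2$ (Theorem 4.1). For $\beta\ge4\sigma^2$ it also satisfies a sharp oracle inequality in deviation (Theorem 4.2).
- We prove that convex penalization is minimax optimal on every convex class, up to a factor 100. A single penalty adapts to any countable family of such classes, at the usual logarithmic price (Theorem 5.1).
- We deduce a sharp group-analysis sparse oracle inequality for a convex penalty, for every design and every analysis operator (Corollary 5.2).

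These are statements about risk. We do not claim that the penalties can be evaluated in polynomial time.

### 1.4. Paper organization

Section 2 gathers the known results that we use. Section 3 defines the estimator. Its PAC-Bayesian bounds are in Section 4 and the minimax results in Section 5. Section 6 concludes, and Section 7 contains the proofs.

## 2. Notations and Preliminaries

We write $\gamma_s$ for the density of $\mathcal N(0,s\mathbf I_n)$, and $\gamma=\gamma_1$. The letter $Z$, with or without indices, denotes a standard Gaussian vector independent of the variables to which it is added. The projection onto a closed convex set $K$ is $\Pi_K$.

**Proximal maps.** Let $\mathcal P$ be the set of maps $\operatorname{prox}_J$ with $J$ proper, lsc and convex.

**Lemma 2.1** ([23]). *A map belongs to $\mathcal P$ if and only if it is $1$-Lipschitz and is the gradient of a convex function. If $P\in\mathcal P$, then $\mathrm{Id}-P\in\mathcal P$ and*

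$$\|P(y)-P(y')\|^2\le\langle P(y)-P(y'),\,y-y'\rangle. \tag{2.1}$$

Hence $\mathcal P$ is convex, and closed under locally uniform limits.

**Optimal transport.** The next lemma combines Brenier's theorem [4], its regularity on the whole space [11], and Caffarelli's theorem [6] in the form given in [9].

**Lemma 2.2.** *Let $q$ be a smooth positive density on $\mathbb R^n$ with a finite second moment, and suppose that $-\nabla^2\ln q\preceq s^{-1}\mathbf I_n$. There is a smooth convex $\psi$ such that $T=\nabla\psi$ is a diffeomorphism of $\mathbb R^n$ pushing $q$ forward to $\gamma_s$. Moreover, $H=\nabla^2\psi$ satisfies*

$$0\prec H\preceq\mathbf I_n,\qquad q=\gamma_s(T)\det H. \tag{2.2}$$

**Information.** For a bounded random vector $U$, set $\operatorname{Var}U=\mathbb E\|U-\mathbb EU\|^2$ and

$$M_U(t)=\mathbb E\big\|U-\mathbb E[U\mid\sqrt t\,U+Z]\big\|^2,\qquad I_U(t)=I(U;\sqrt t\,U+Z),$$

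where $I(\cdot\,;\cdot)$ is mutual information. The function $M_U$ is nonincreasing, and by [16],

$$I_U(t)=\tfrac12\int_0^tM_U(s)\,ds\le\tfrac t2\operatorname{Var}U. \tag{2.3}$$

Finally, let $\mu$ be a probability measure with $\int e^{\langle\lambda,x-c\rangle}\mu(dx)\le e^{\|\lambda\|^2/2}$ for all $\lambda$. The variational formula for the Kullback–Leibler divergence gives, for every probability measure $\nu$,

$$\Big\|\int x\,\nu(dx)-c\Big\|^2\le2\,\mathrm{KL}(\nu,\mu). \tag{2.4}$$

## 3. The transport estimator

Throughout, a prior is a probability measure on $\mathbb R^n$ with a finite second moment. A prior on coefficients $\theta$ is identified with its image under $\theta\mapsto X\theta$.

Fix a prior $\pi$ and $\beta>0$, and let $q=\pi*\gamma_{\beta/2}$. The matrix $-\nabla^2\ln q$ equals $(2/\beta)\mathbf I_n$ minus a positive multiple of a covariance matrix. Thus Lemma 2.2 applies with $s=\beta/2$.

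**Definition 3.1.** *With $T=\nabla\psi$ the map from $q$ to $\gamma_{\beta/2}$, the transport estimator is*

$$\widehat f_{\pi,\beta}(y)=y-T(y).$$

**Proposition 3.1.** *The following holds.*

*(i) $\widehat f_{\pi,\beta}=\operatorname{prox}_J$ for the convex penalty $J(g)=\sup_y\{\psi(y)-\frac12\|y-g\|^2\}$.*

*(ii) For every $y$ and every probability measure $\rho$,*

$$\|y-\widehat f_{\pi,\beta}(y)\|^2-\beta\ln\det H(y)\le\int\|y-g\|^2\rho(dg)+\beta\,\mathrm{KL}(\rho,\pi). \tag{3.1}$$

*(iii) $\widehat f_{\pi,\beta}$ takes its values in the closed convex hull of the support of $\pi$.*

By (iii), a prior on coefficients gives $\widehat f_{\pi,\beta}(Y)=X\widehat\theta$, where $\widehat\theta$ minimizes $\frac12\|Y-X\theta\|^2+J(X\theta)$.

**Example 3.1.** Take $n=1$, $\beta=2$ and $\pi=(1-\varepsilon)\delta_0+\varepsilon\mathcal N(0,\tau^2)$. Let $\Phi$ be the standard normal distribution function. As $\tau\to\infty$,

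$$\widehat f_{\pi,2}(y)\to y-\Phi^{-1}\big(\varepsilon/2+(1-\varepsilon)\Phi(y)\big).$$

This is a smooth form of soft thresholding at level $\Phi^{-1}(1-\varepsilon/2)$. For a sparsity prior on a correlated dictionary, $J$ is in general not separable.

## 4. PAC-Bayesian oracle inequalities

Our first result answers Question 1.

**Theorem 4.1** (Oracle inequality in expectation). *Assume (1.1). For every prior $\pi$, every $\beta\ge2\sigma^2$, every $f\in\mathbb R^n$ and every probability measure $\rho$,*

$$\mathbb E\|\widehat f_{\pi,\beta}(Y)-f\|^2\le\int\|g-f\|^2\rho(dg)+\beta\,\mathrm{KL}(\rho,\pi).$$

Thus every oracle inequality deduced from (1.3) under Gaussian noise, such as those of [14], also holds for a convex penalty. At the usual temperature, the estimator also has a deviation bound that EWA lacks.

**Theorem 4.2** (Oracle inequality in deviation). *Assume (1.1) and $\beta\ge4\sigma^2$. Let $\rho$ have mean $g_\rho$, and put $v_\rho=\int\|g-g_\rho\|^2\rho(dg)$. For every prior $\pi$, every $f$ and every $x>0$, with probability at least $1-e^{-x}$,*

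$$\|\widehat f_{\pi,\beta}(Y)-f\|^2\le\|g_\rho-f\|^2+\tfrac65\big(v_\rho+\beta\,\mathrm{KL}(\rho,\pi)\big)+16\sigma^2x.$$

Taking a point mass for $\rho$ gives the following.

**Corollary 4.1.** *Let $\pi$ be uniform on $\{g_1,\dots,g_N\}$. Then*

$$\mathbb E\|\widehat f_{\pi,2\sigma^2}(Y)-f\|^2\le\min_j\|g_j-f\|^2+2\sigma^2\ln N,$$

*and, with probability at least $1-e^{-x}$,*

$$\|\widehat f_{\pi,4\sigma^2}(Y)-f\|^2\le\min_j\|g_j-f\|^2+5\sigma^2\ln N+16\sigma^2x.$$

**Remark 4.1.**

(i) No estimator can improve on the threshold $2\sigma^2$ in Theorem 4.1 for all priors. Indeed, the minimax risk over $N$ orthogonal vectors of suitable length is $(2+o(1))\sigma^2\ln N$ [17, Chapter 8].

(ii) Apply Corollary 4.1 to an $\varepsilon$-net of a bounded class, convex or not, with covering number $N(\varepsilon)$. It shows that a convex penalty attains the entropy bound $\varepsilon^2+2\sigma^2\ln N(\varepsilon)$ familiar from [27].

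## 5. Minimax optimality and adaptation

In this section $\Sigma=\sigma^2\mathbf I_n$. The minimax risk of a class $K$ is

$$\mathcal R(K)=\inf_{\widetilde f}\ \sup_{f\in K}\ \mathbb E\|\widetilde f(Y)-f\|^2,$$

where the infimum is over all estimators.

### 5.1. Convex classes

The bound (1.3) pays for the global entropy of a class. It can therefore exceed $\mathcal R(K)$ by an unbounded factor, already for a long segment. The next result shows that the transport estimator does not pay this price on the convex parts of its prior.

**Proposition 5.1.** *Let $\pi_0$ be a probability measure on a compact convex set $K$. Let $\pi$ be a prior with $\pi\ge e^{-\kappa}\pi_0$. Then*

$$\int\mathbb E\|\widehat f_{\pi,2\sigma^2}(f+\xi)-f\|^2\,\pi_0(df)\le100\,\mathcal R(K)+50\,\sigma^2\kappa.$$

Since $\mathcal P$ is convex, a minimax argument turns this average bound into a uniform one.

**Theorem 5.1** (Adaptive minimax optimality). *Let $(K_m)$ be a finite or countable family of nonempty convex subsets of $\mathbb R^n$. Let $w_m>0$ satisfy $\sum_mw_m\le1$, and set*

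$$r_m=100\,\mathcal R(K_m)+50\,\sigma^2\ln(1/w_m).$$

*There is a proper lsc convex $J$ such that, for every $f\in\mathbb R^n$,*

$$\big(\mathbb E\|\operatorname{prox}_J(Y)-f\|^2\big)^{1/2}\le\inf_m\big\{\operatorname{dist}(f,K_m)+\sqrt{r_m}\big\}. \tag{5.1}$$

The case of a single class answers Question 2.

**Corollary 5.1.** *For every nonempty convex $K\subset\mathbb R^n$, there is a proper lsc convex $J$ such that*

$$\sup_{f\in K}\mathbb E\|\operatorname{prox}_J(Y)-f\|^2\le100\,\mathcal R(K).$$

Since $\operatorname{prox}_J$ is $1$-Lipschitz, Gaussian concentration applies as in [1]. The error $\|\operatorname{prox}_J(Y)-f\|$ exceeds the right side of (5.1) by more than $\sigma\sqrt{2x}$ with probability at most $e^{-x}$.

The following example shows that convexity of $K$ is needed in Corollary 5.1. Viewed as a family of $2^n$ singletons, it also shows that $\ln(1/w_m)$ has the right order.

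**Proposition 5.2.** *Let $K_a=\{-a,a\}^n$. As $a\to\infty$, $\mathcal R(K_a)\to0$, whereas*

$$\liminf_{a\to\infty}\ \inf_{P\in\mathcal P}\ \max_{f\in K_a}\mathbb E\|P(Y)-f\|^2\ge n\sigma^2/4.$$

### 5.2. Group-analysis sparsity

We return to the sparsity model of [21]. Let $X\in\mathbb R^{n\times p}$ be a design, and let $D^\top$ be an analysis operator whose rows form $L$ groups of size $G$. Write $\|D^\top\theta\|_{0,\mathcal G}$ for the number of nonzero groups of $D^\top\theta$. Put $d_0=\dim\ker D^\top$, which is zero when $D$ is a frame.

**Corollary 5.2.** *For every $X$ and $D$ there is a convex, positively homogeneous penalty $\operatorname{pen}$ with the following property. Any minimizer $\widehat\theta$ of $\frac12\|Y-X\theta\|^2+\operatorname{pen}(\theta)$ satisfies, for all $f\in\mathbb R^n$,*

$$\mathbb E\|X\widehat\theta-f\|^2\le\inf_{\theta\in\mathbb R^p}\Big\{\|X\theta-f\|^2+\sigma^2\Delta\big(\|D^\top\theta\|_{0,\mathcal G}\big)\Big\},$$

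*where $\Delta(s)=100(sG+d_0)+50\big(1+s\ln(2eL/s)\big)$, with $s\ln(2eL/s)=0$ at $s=0$.*

The remainder involves neither a compatibility constant, nor frame bounds, nor the size of $\theta$.

## 6. Conclusion

Under Gaussian noise, convex penalization attains the PAC-Bayesian bounds of exponential weighting and the minimax rate of every convex class. The design conditions in the theory of the Lasso and its relatives therefore come from the choice of the penalty.

Computation remains open. The penalty of Section 3 requires solving a Monge–Ampère equation in dimension $n$, and that of Theorem 5.1 also involves a compactness argument. It would be useful to identify the priors for which the transport map can be approximated efficiently.

## 7. Proofs

### 7.1. Proofs of Section 3

We start with a lemma that is also used for Section 5.

**Lemma 7.1.** *Let $\pi\ge e^{-\kappa}\pi_0$, where $\pi_0$ is a probability measure on a closed convex set $K$. Let $\widehat f=\widehat f_{\pi,2}$, $F\sim\pi_0$ and $Y=F+Z$. Then*

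$$\mathbb E\operatorname{dist}(\widehat f(Y),K)^2\le4\kappa.$$

*Proof.* Let $\chi$ be smooth with $0\preceq\nabla^2\chi\preceq\mathbf I_n$. Put

$$e(y)=\nabla\chi(\widehat f(y)),\qquad A(y)=\tfrac12\nabla^2\chi(\widehat f(y)),$$

and consider the maps $\Gamma_1=\mathrm{Id}-e/2$ and $\Gamma_2=T+e/2$.

*Both maps are injective.* For $\Gamma_1$, this holds because $e$ is $1$-Lipschitz. Suppose that $\Gamma_2(y)=\Gamma_2(y')$, and let $\delta$ denote differences between the values at $y$ and $y'$. Applying (2.1) to $T$ and to $\nabla\chi$ gives

$$0\le\langle\delta T,\delta\widehat f\rangle=-\tfrac12\langle\delta e,\delta\widehat f\rangle\le-\tfrac12\|\delta e\|^2.$$

So $\delta e=0$, then $\delta T=0$, and $y=y'$.

*Jacobians.* We have $\det\nabla\Gamma_1=d_1$ and $\det\nabla\Gamma_2=d_2\det H$, where

$$d_1=\det(\mathbf I_n-A+AH),\qquad d_2=\det(\mathbf I_n-A+AH^{-1}).$$

Let $O$ be the $2n\times n$ isometry with blocks $(\mathbf I_n-A)^{1/2}$ and $A^{1/2}$, and let $\Lambda=\operatorname{diag}(\mathbf I_n,H)$. Then $d_1=\det(O^\top\Lambda O)>0$ and $d_2=\det(O^\top\Lambda^{-1}O)>0$. Since $O^\top\Lambda^{-1}O\succeq(O^\top\Lambda O)^{-1}$, we get $d_1d_2\ge1$.

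*Two changes of variables.* The density $q_0$ of $Y$ satisfies $q_0\le e^\kappa q=e^\kappa\gamma(T)\det H$. Therefore

$$U_1=\frac{q_0(\Gamma_1(Y))}{q_0(Y)}\,d_1(Y),\qquad U_2=\frac{\gamma(\Gamma_2(Y))}{\gamma(T(Y))}\,d_2(Y)$$

satisfy $\mathbb EU_1\le1$ and $\mathbb EU_2\le e^\kappa$. By Cauchy–Schwarz, $\mathbb E\sqrt{U_1U_2}\le e^{\kappa/2}$.

Let $m(y)=\mathbb E[F\mid Y=y]\in K$. Jensen's inequality gives

$$\ln q_0(y+h)-\ln q_0(y)\ge\langle m(y)-y,h\rangle-\tfrac12\|h\|^2.$$

With all functions evaluated at $Y$, it follows that

$$\ln(U_1U_2)\ge\tfrac12\langle Y-m,e\rangle-\tfrac12\langle T,e\rangle-\tfrac14\|e\|^2=\tfrac12\langle\widehat f-m,e\rangle-\tfrac14\|e\|^2.$$

The right side is integrable, so another use of Jensen's inequality yields

$$\mathbb E\big[\tfrac12\langle\widehat f-m,e\rangle-\tfrac14\|e\|^2\big]\le\kappa. \tag{7.1}$$

Now let $\chi$ run through mollifications of $\frac12\operatorname{dist}(\cdot,K)^2$. Their gradients converge uniformly to $\mathrm{Id}-\Pi_K$, so (7.1) holds for $e=\widehat f-\Pi_K\widehat f$. For this $e$ we have $\langle\widehat f-m,e\rangle\ge\|e\|^2$, because $m\in K$. The claim follows. □

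**Proof of Proposition 3.1.** (i) The function $\phi=\frac12\|\cdot\|^2-\psi$ satisfies $0\preceq\nabla^2\phi\preceq\mathbf I_n$. Its conjugate is therefore $1$-strongly convex. This conjugate is $J+\frac12\|\cdot\|^2$, so $J$ is convex and $\operatorname{prox}_J=\nabla\phi=\widehat f_{\pi,\beta}$.

(ii) Taking logarithms in (2.2) gives

$$\|T(y)\|^2-\beta\ln\det H(y)=-\beta\ln\int e^{-\|y-g\|^2/\beta}\pi(dg).$$

By the Gibbs variational principle, this is at most the right side of (3.1).

(iii) Rescale so that $\beta=2$, and apply Lemma 7.1 with $\pi_0=\pi$ and $\kappa=0$. The conclusion holds everywhere since $q>0$ and $\widehat f_{\pi,2}$ is continuous. □

### 7.2. Proofs of Section 4

Write $\widehat f=\widehat f_{\pi,\beta}$. We may assume that the bounds to be proved are finite.

**Proof of Theorem 4.1.** Since $1-t\le-\ln t$, we have $\operatorname{div}\widehat f=\operatorname{tr}(\mathbf I_n-H)\le-\ln\det H$. Since $\mathbf I_n-H\succeq0$, Stein's lemma gives

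$$2\,\mathbb E\langle\xi,\widehat f(Y)\rangle=2\,\mathbb E\operatorname{tr}\big(\Sigma(\mathbf I_n-H(Y))\big)\le\beta\,\mathbb E\operatorname{div}\widehat f(Y).$$

Combining these facts with (3.1),

$$\begin{aligned}\mathbb E\|\widehat f(Y)-f\|^2&=\mathbb E\|Y-\widehat f(Y)\|^2+2\,\mathbb E\langle\xi,\widehat f(Y)\rangle-\mathbb E\|\xi\|^2\\&\le\int\mathbb E\|Y-g\|^2\rho(dg)+\beta\,\mathrm{KL}(\rho,\pi)-\mathbb E\|\xi\|^2.\end{aligned}$$

It remains to note that $\mathbb E\|Y-g\|^2=\|f-g\|^2+\mathbb E\|\xi\|^2$. □

**Proof of Theorem 4.2.** Rescale and translate so that $\beta=2$, $\sigma^2\le1/2$ and $g_\rho=0$. Set $\lambda=v_\rho/2+\mathrm{KL}(\rho,\pi)$. With $u=\widehat f(y)=\nabla\phi(y)$, inequality (3.1) reads

$$\|u\|^2-2\langle y,u\rangle-2\ln\det H(y)\le2\lambda. \tag{7.2}$$

*Step 1: a curvature term.* We claim that, for every $y$,

$$\tfrac54\|u\|^2-2\langle y,u\rangle\le4\lambda\ln2. \tag{7.3}$$

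Since $\det H\le1$, (7.2) implies, for all $z,b\in\mathbb R^n$,

$$\langle\nabla\phi(z),b-z\rangle\le\lambda-\tfrac12\|\nabla\phi(z)\|^2+\langle\nabla\phi(z),b\rangle\le\lambda+\tfrac12\|b\|^2.$$

Consider the path $z(t)=e^{-t}(y-u/2)+\frac12\sinh(t)\,u$ for $0\le t\le\ln2$. It solves $\dot z=b-z$ with $b=e^tu/2$, and it ends at $y/2+u/8$. Integrating along it gives

$$\phi(y/2+u/8)\le\phi(y-u/2)+\lambda\ln2+\tfrac3{16}\|u\|^2.$$

By convexity, the left side is at least $\phi(y)-\frac12\langle y,u\rangle+\frac18\|u\|^2$. Since $\nabla^2\phi\preceq\mathbf I_n$, we also have $\phi(y-u/2)\le\phi(y)-\frac38\|u\|^2$. This proves (7.3). Averaging (7.2) and (7.3) yields

$$\tfrac98\|u\|^2-2\langle y,u\rangle-\ln\det H(y)\le(1+2\ln2)\lambda. \tag{7.4}$$

*Step 2: the noise term.* Write $\xi=\Sigma^{1/2}Z$ and

$$h(z)=(8\sigma^2)^{-1}\Sigma^{1/2}\,\widehat f(f+\Sigma^{1/2}z).$$

The map $h$ is $\frac18$-Lipschitz, so $\mathrm{Id}-h$ is injective. Using $\Sigma\preceq\sigma^2\mathbf I_n$ and the concavity of the logarithm,

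$$\det(\mathbf I_n-\nabla h)\ge\det\big(\mathbf I_n-\tfrac18(\mathbf I_n-H)\big)\ge(\det H)^{1/8}.$$

A change of variables then gives

$$\mathbb E\exp\Big(\langle Z,h(Z)\rangle-\tfrac12\|h(Z)\|^2+\tfrac18\ln\det H(Y)\Big)\le1.$$

Let $u=\widehat f(Y)$. We have $\langle Z,h(Z)\rangle=\langle\xi,u\rangle/(8\sigma^2)$ and $\|h(Z)\|^2\le\|u\|^2/(64\sigma^2)$. By Markov's inequality and $2\sigma^2\le1$, with probability at least $1-e^{-x}$,

$$2\langle\xi,u\rangle\le\tfrac18\|u\|^2-\ln\det H(Y)+16\sigma^2x.$$

On this event, (7.4) gives

$$\|u-f\|^2-\|f\|^2=\|u\|^2-2\langle Y,u\rangle+2\langle\xi,u\rangle\le(1+2\ln2)\lambda+16\sigma^2x.$$

The theorem follows since $1+2\ln2\le12/5$. □

### 7.3. Proofs of Section 5

By scaling, we take $\sigma=1$. The bias of the estimator will be, up to a small error, a difference of two points of $K$. We therefore first show that such differences are not much harder to estimate than points of $K$. The argument is an information-theoretic form of Ruzsa's triangle inequality [26].

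**Lemma 7.2.** *Let $K$ be compact and convex, and write $\mathcal R=\mathcal R(K)$.*

*(i) If $U$ takes values in $K$, then $M_U(t)\le\mathcal R\max(1,1/t)$.*

*(ii) If $F$ and $F'$ take values in $K$, with any joint law, then $M_{F-F'}(1/4)\le37\,\mathcal R$.*

*Proof.* (i) For $t\le1$ and $g\in K$, the vector $\sqrt t\,U+(1-\sqrt t)g$ lies in $K$. Its Bayes risk is $tM_U(t)$, which is thus at most $\mathcal R$. For $t>1$, use monotonicity.

(ii) Let $C(t)$ be the supremum of $I_U(t)$ over random vectors $U$ in $K$. It is finite, and by (2.3) and (i),

$$C(t')-C(t)\le\frac{\mathcal R}2\int_t^{t'}\max(1,1/s)\,ds,\qquad 0<t<t'. \tag{7.5}$$

Put $B=F-F'$. Let $U,U'$ take values in $K$, with $U$, $U'$ and $(F,F')$ independent. Define

$$Y_1=\frac{F+U+U'}{\sqrt2}+Z_1,\qquad Y_2=\frac{F'+U'}{\sqrt2}+Z_2,$$

with independent noises, and let $\mathcal I=I(F,F',U,U';Y_1,Y_2)$. Since $K$ is convex, $\mathcal I\le C(9/2)+C(2)$.

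A rotation of $(Y_1,Y_2)$ produces

$$Y_-=\tfrac12(B+U)+Z_-,\qquad Y_+=\tfrac12(F+F'+U)+U'+Z_+.$$

By the chain rule,

$$\mathcal I\ge I(B,U;Y_-)+I(U';Y_+\mid F,F',U)=I(U;Y_-)+I_B(1/4)+I_{U'}(1).$$

Let $t=1/32$. Adding noise to $Y_-$ and rescaling gives $Y_t=\sqrt t\,(B+U)+Z$. Hence

$$I(U;Y_-)\ge I(U;Y_t)=I(B,U;Y_t)-I_B(t)\ge I_U(t)-I_B(t).$$

Take the supremum over $U$ and $U'$, and use (7.5):

$$\begin{aligned}I_B(1/4)-I_B(1/32)&\le C(9/2)-C(1/32)+C(2)-C(1)\\&\le\tfrac12\big(\ln32+\tfrac92\big)\mathcal R\le4\mathcal R.\end{aligned}$$

By (2.3), the left side is at least $\frac7{64}M_B(1/4)$. Finally, $256/7<37$. □

**Proof of Proposition 5.1.** Let $F\sim\pi_0$, $Y=F+Z$ and $\widehat f=\widehat f_{\pi,2}(Y)$. Define

$$P=\Pi_K\widehat f,\qquad e=\widehat f-P,\qquad V=T(Y).$$

Lemma 7.1 gives $\mathbb E\|e\|^2\le4\kappa$. We bound the variance and the bias of $P$ in turn.

*Variance.* This step follows the idea of [19]. Condition on $F$. Then $P$ is a $1$-Lipschitz function of $Z$, so its law satisfies the hypothesis of (2.4) with $c=\mathbb EP$. For $W=P/\sqrt2+Z'$, inequalities (2.4) and (2.3) give

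$$\mathbb E\big\|\mathbb E[P\mid W]-\mathbb EP\big\|^2\le2I_P(1/2)\le\tfrac12\operatorname{Var}P.$$

Thus $\frac12\operatorname{Var}P\le M_P(1/2)\le2\mathcal R$, by Lemma 7.2(i). Removing the conditioning,

$$\mathbb E\big\|P-\mathbb E[P\mid F]\big\|^2\le4\mathcal R. \tag{7.6}$$

*Bias.* Let $B=F-\mathbb E[P\mid F]$ and $b=\mathbb E\|B\|^2$. Since $V+e=F+Z-P$, we have $B=\mathbb E[V+e\mid F]$. Now let $W=B/2+Z'$, with $Z'$ independent of $(F,Z)$. Then

$$\mathbb E[B\mid W]=\mathbb E[V\mid W]+\mathbb E[e\mid W].$$

Because $T$ pushes $\pi*\gamma$ to $\gamma$, the law $\nu$ of $V$ satisfies $\nu\le e^\kappa\gamma$. Apply (2.4) with $\mu=\gamma$ to the conditional law of $V$ given $W$. With data processing and (2.3), this gives

$$\mathbb E\big\|\mathbb E[V\mid W]\big\|^2\le2\,\mathrm{KL}(\nu,\gamma)+2I(V;W)\le2\kappa+2I_B(1/4)\le2\kappa+b/4.$$

Consequently,

$$\mathbb E\big\|\mathbb E[B\mid W]\big\|^2\le2(2\kappa+b/4)+8\kappa=b/2+12\kappa,$$

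and so $M_B(1/4)\ge b/2-12\kappa$. Both $F$ and $\mathbb E[P\mid F]$ lie in $K$, so Lemma 7.2(ii) yields $b\le74\mathcal R+24\kappa$.

Together with (7.6), we get $\mathbb E\|P-F\|^2\le78\mathcal R+24\kappa$. Finally,

$$\mathbb E\|\widehat f-F\|^2\le\tfrac54\mathbb E\|P-F\|^2+5\,\mathbb E\|e\|^2\le100\mathcal R+50\kappa.\qquad\square$$

**Proof of Theorem 5.1.** For $P\in\mathcal P$, let $R(P,f)=\mathbb E\|P(f+Z)-f\|^2$. This is convex in $P$. Since

$$P(f+Z)-f=Z-(\mathrm{Id}-P)(f+Z),$$

the function $f\mapsto\sqrt{R(P,f)}$ is $1$-Lipschitz.

Choose a sequence $(m_i,f_i)$ with $f_i\in K_{m_i}$, such that the points with label $m$ are dense in $K_m$ for every $m$. It suffices to find $P\in\mathcal P$ with $R(P,f_i)\le r_{m_i}$ for all $i$.

Fix $N$ and a probability vector $\alpha\in\mathbb R^N$. Set $\pi=\sum_{i\le N}\alpha_i\delta_{f_i}$, and let $\omega_m$ be the total weight of label $m$. When $\omega_m>0$, apply Proposition 5.1 to the normalized part of $\pi$ with label $m$. Take for $K$ the convex hull of its support, which lies in $K_m$, and take $\kappa=\ln(1/\omega_m)$. Summing over $m$,

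$$\sum_{i\le N}\alpha_i\big(R(\widehat f_{\pi,2},f_i)-r_{m_i}\big)\le50\sum_m\omega_m\ln(w_m/\omega_m)\le0. \tag{7.7}$$

The set

$$\mathcal U=\{x\in\mathbb R^N:\ \exists P\in\mathcal P,\ \forall i\le N,\ x_i\ge R(P,f_i)-r_{m_i}\}$$

is convex. Suppose it were disjoint from $\{x:\max_ix_i<1/N\}$. Separation would then give a probability vector $\alpha$ with $\langle\alpha,x\rangle\ge1/N$ on $\mathcal U$, contradicting (7.7). So some $P_N\in\mathcal P$ satisfies $R(P_N,f_i)\le r_{m_i}+1/N$ for all $i\le N$.

The maps $P_N$ are $1$-Lipschitz, and $\|P_N(f_1)-f_1\|\le\sqrt{r_{m_1}+1}+\sqrt n$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $P\in\mathcal P$. Fatou's lemma gives $R(P,f_i)\le r_{m_i}$ for every $i$. □

**Proof of Proposition 5.2.** Rounding each coordinate has risk $4a^2n\Phi(-a)$, which tends to $0$.

For the lower bound, let $P\in\mathcal P$ and $Q=\mathrm{Id}-P$. Let $F$ be uniform on $K_a$ and fix a coordinate $i$. Let $F^\pm$ be $F$ with coordinate $i$ set to $\pm a$. Let $Z'$ be $Z$ with coordinate $i$ resampled, and put $\zeta=Z_i'-Z_i\sim\mathcal N(0,2)$.

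The vectors $F^++Z$ and $F^-+Z'$ differ only in coordinate $i$. When $\zeta<2a$, monotonicity of $Q$ gives $Q_i(F^++Z)\ge Q_i(F^-+Z')$. The errors

$$u^+=Z_i-Q_i(F^++Z),\qquad u^-=Z_i'-Q_i(F^-+Z')$$

then satisfy $u^--u^+\ge\zeta$. So the average risk in coordinate $i$ is

$$\tfrac12\mathbb E\big[(u^+)^2+(u^-)^2\big]\ge\tfrac14\mathbb E\big[\zeta^2\mathbf 1_{\{0\le\zeta<2a\}}\big]\longrightarrow\tfrac14.$$

Summing over $i$ completes the proof. □

**Proof of Corollary 5.2.** By Pythagoras' theorem, we may project $Y$ and $f$ onto $\operatorname{Im}X$ and work in that space.

For a set $S$ of $s$ groups, let $K_S$ be the subspace of vectors $X\theta$ such that $D^\top\theta$ vanishes outside $S$. Then $\mathcal R(K_S)\le\dim K_S\le sG+d_0$. Take $w_S=2^{-s-1}\binom Ls^{-1}$. Theorem 5.1 gives $P\in\mathcal P$ with $R(P,g)\le\Delta(|S|)$ for all $S$ and all $g\in K_S$.

Let $Q=\mathrm{Id}-P$, and define

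$$J_0(g)=\sup_y\langle Q(y),g\rangle,\qquad\operatorname{pen}(\theta)=J_0(X\theta).$$

Fix $g\in K_S$ and $z$. Let $v$ be a limit point of $Q(kg+z)$ as the integer $k\to\infty$. For every $y$, monotonicity gives

$$\langle Q(kg+z)-Q(y),\,kg+z-y\rangle\ge0.$$

Dividing by $k$ and passing to the limit, we obtain $\langle v,g\rangle\ge\langle Q(y),g\rangle$. As $v$ is in the closure of the range of $Q$, this means that $v\in\partial J_0(g)$. By Fatou's lemma,

$$\mathbb E\operatorname{dist}(Z,\partial J_0(g))^2\le\liminf_k\mathbb E\|Z-Q(kg+Z)\|^2=\liminf_kR(P,kg)\le\Delta(|S|).$$

Now $\widehat f=X\widehat\theta$ equals $\operatorname{prox}_{J_0}(Y)$. For $v\in\partial J_0(g)$, monotonicity of $\partial J_0$ gives $\langle Y-\widehat f-v,\widehat f-g\rangle\ge0$. Hence

$$\|\widehat f-f\|^2-\|g-f\|^2\le2\langle\xi-v,\widehat f-g\rangle-\|\widehat f-g\|^2\le\|\xi-v\|^2.$$

Minimize over $v$, take expectations, and then minimize over $S$ and $g$. □
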